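# Phase diffusion and loss of global synchronization in a phase oscillator network on a circle with intermediate-range interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ noiseless phase oscillators on a circle, coupled over a range $r$, with $N^\delta\le r\le N/10$, by a smooth kernel that may be of Mexican-hat type. The frequency density is smooth, rapidly decreasing, even and one-humped (for example Gaussian), and the coupling has any fixed value above Kuramoto's threshold. The initial phases are drawn from local equilibrium near the preferred wave number, which is assumed nondegenerate. We prove that the local phase obeys a diffusion equation with quenched forcing and explicit coefficients up to time $r^{2/3+c}$, for a small absolute constant $c>0$. At that time, for a start with constant wave number and $r=o(N)$, the global order parameter has its infinite-range value if $r\gg N^{3/4}$ and vanishes if $r\ll N^{3/4}$. For $r\propto N^{3/4}$ it has an explicit random limit. The local order is the same in all three cases.

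PACS numbers: 05.45.Xt, 05.45.-a, 05.20.-y

Populations of rhythmic units can settle on a common rhythm although no two units are alike. Winfree [1] and Kuramoto [2] treated this as a phase transition, and Kuramoto solved the model in which all pairs interact equally. The stability of his partially synchronized solution was later proved for the infinite population [3,4].

In space the picture is less complete. Lattices with short-range and power-law interactions have been studied by simulation, by linear spin-wave theory, and through obstructions to locking [5–8]. Phase diffusion equations for nonlocal coupling have been derived formally [9], and twisted states have been analyzed for Lorentzian frequencies [10]. The usual comparison of a finite noiseless network with its continuum limit [11,12] uses Gronwall's inequality and reaches only logarithmic times. For global coupling with thermal noise and weak disorder, Luçon and Poquet [13] reached times of order $\sqrt N$ and found a disorder-induced drift of the phase. Algebraic times have also been reached for Hamiltonian particles near homogeneous equilibria [14].

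Uezu, Kimoto and Okada [15] solved a network on a circle with Mexican-hat interaction and found uniform, spinning and pendulum solutions. They took the range to be infinite because shorter ranges appeared accessible only by simulation. This leaves open how short the range can be before the global order that they computed is lost.

In this paper we answer that question for the uniform and spinning solutions, on the time scale on which the loss occurs. The exponent $3/4$ is what the power counting of Refs. [7,8] suggests. What we add is a derivation from the finite deterministic network, at every supercritical coupling and with the desynchronized oscillators present.

We first define the network. Oscillator $j$ sits at $x_j=j/r$ on a circle of length $M=N/r$ and obeys

$$\dot\phi_j=\omega_j+\frac1r\sum_l J(x_j-x_l)\sin(\phi_l-\phi_j).\tag{1}$$

The $\omega_j$ are independent. Their density $g$ is an even Schwartz function, nonincreasing on $[0,\infty)$.

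The kernel $J$ is real, even, smooth and supported in $[-1,1]$, and it may change sign. We assume that $\hat J(k)=\int Je^{-ikx}dx$ attains its maximum $K$ only at $\pm k_*$, with

$$\hat J''(k_*)<0,\qquad K>\frac{2}{\pi g(0)}.$$

The case $k_*=0$ corresponds to the uniform solution, and $k_*>0$ to the spinning solution.

The local order parameter is $h(x,t)=r^{-1}\sum_jJ(x-x_j)e^{i\phi_j}$. Let $A>0$ solve Kuramoto's self-consistent equation

$$A=KR,\qquad R=\int_{-A}^Ag(\omega)\sqrt{1-\omega^2/A^2}\,d\omega.\tag{2}$$

The resultant frequency $\rho(\omega)$ is $0$ for $|\omega|\le A$ and $\operatorname{sgn}(\omega)\sqrt{\omega^2-A^2}$ otherwise. Put

$$\mu=1-\int_{\mathbb R}g\big(\sqrt{A^2+\nu^2}\big)d\nu,\qquad D=-\tfrac12R^2\hat J''(k_*),\qquad v=\int g\,(\omega-\rho)^2d\omega.\tag{3}$$

All three are positive. For a Gaussian of variance $\sigma^2$, $\mu=1-e^{-A^2/2\sigma^2}$.

The initial phases are $\phi_j(0)=\alpha_0(x_j)+\psi_j^0$, with independent pairs $(\omega_j,\psi_j^0)$ in Kuramoto's stationary state. That is, $\psi^0=\arcsin(\omega/A)$ if $|\omega|\le A$, and otherwise $\psi^0$ has density $\rho/[2\pi(\omega-A\sin\psi)]$. The smooth profile $\alpha_0$ has rotation number $n$, so $\alpha_0(x+M)=\alpha_0(x)+2\pi n$. It satisfies

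$$|\alpha_0'-k_*|\le r^{-1/4},\qquad|\alpha_0''|\le r^{-1/2},\qquad|\alpha_0^{(i)}|\le C_i\quad(i\ge3).\tag{4}$$

Such profiles always exist if $k_*=0$. For $k_*>0$ they exist whenever $r\le(N/\pi)^{4/5}$.

Fix an even smooth $\zeta\ge0$, supported in $[-1,1]$, with integral one. Let $\bar\alpha$ start from $\alpha_0$ and solve

$$\mu\,\partial_t\bar\alpha=D\,\partial_x^2\bar\alpha+\xi(x),\qquad\xi(x)=\frac1r\sum_j\zeta(x-x_j)\xi_j,\qquad\xi_j=\omega_j-\rho(\omega_j).\tag{5}$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $g,J,\zeta$, the $C_i$, and $\delta,p>0$, and let $N^\delta\le r\le N/10$. For large $N$, with probability at least $1-N^{-p}$, there is a real function $\alpha(x,t)$ such that for all $x$ and all $0\le t\le r^{2/3+c}$,*

$$|\alpha-\bar\alpha|\le r^{-c},\qquad|h-Ae^{i\alpha}|\le r^{-1/10},\qquad|\partial_t\alpha|\le r^{-1/10}.$$

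*Moreover, every relative phase $\psi_j=\phi_j-\alpha(x_j,t)$ satisfies $|\dot\psi_j-\omega_j+A\sin\psi_j|\le3r^{-1/10}$.*

Hence the rotation number is conserved on this time interval, and the mean frequency of oscillator $j$ on $[0,t]$ is $\rho(\omega_j)+O(t^{-1}+r^{-1/20})$. The global order parameter of rotation number $n$ is

$$R_n(t)=\Big|\frac1N\sum_je^{i(\phi_j-2\pi nj/N)}\Big|.$$

**Theorem 2.** *In the setting of Theorem 1, let $\alpha_0=2\pi nx/M$ and $M\to\infty$. Let $t=t_N\le r^{2/3+c}$ and $\Lambda=N^{3/2}/r^2$.*

*(i) If $\Lambda\to0$, then $R_n(t)\to R$ in probability.*

*(ii) If $\Lambda\to\Lambda_0\in(0,\infty)$ and $t/M^2\to\infty$, then $R_n(t)$ converges in law to*

$$R\,\Big|\int_0^1\exp\Big(\frac{i\Lambda_0\sqrt v}{D}\sum_{m\ne0}\frac{\gamma_me^{2\pi imy}}{(2\pi m)^2}\Big)dy\Big|.$$

*Here $\gamma_1,\gamma_2,\dots$ are independent standard complex Gaussians and $\gamma_{-m}=\bar\gamma_m$.*

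*(iii) If $\Lambda\to\infty$ and $t/r^{2/3}\to\infty$, then $R_n(t)\to0$ in probability.*

The choice $t=r^{2/3+c}$ is allowed in all three cases. Physically, oscillator $j$ exerts the mean torque $\xi_j$ on its neighbors. These random torques bend the phase profile by an amount of order $\Lambda$, in a time of order $M^2$. Desynchronized oscillators exert less torque than their natural frequencies suggest, and they also reduce the friction $\mu$.

At the threshold, the proof must resolve torques of order $r^{-2/3}$, far below the local sampling error $r^{-1/2}$. We do this with laws of large numbers that hold for all small driving fields simultaneously. They then apply to the field that the network itself produces.

We now set up the proof. Let $T$ be the power of two in $[r^{2/3+c},2r^{2/3+c})$. We write $Y\prec Y'$ if, for all $\varepsilon,p>0$ and large $r$, the inequality $|Y|\le r^\varepsilon Y'$ holds with probability at least $1-r^{-p}$. Polynomially many such bounds can be combined. The symbol $\lesssim$ hides constants independent of $r$.

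Define $\alpha$ as the phase of a test oscillator of frequency zero:

$$\alpha_t=\operatorname{Im}(he^{-i\alpha}),\qquad\alpha(x,0)=\alpha_0(x).$$

Put

$$he^{-i\alpha}=A+u,\qquad u=a+ib,\qquad\beta=\alpha-\alpha_0,\qquad q=\alpha_x-k_*.$$

Then $\beta_t=b$, and $\psi_j$ solves, at $x=x_j$ and $\omega=\omega_j$,

$$\dot\Psi=\omega-A\sin\Psi-a\sin\Psi+b(\cos\Psi-1).\tag{6}$$

Let $T_1\le T$ be the first time at which $\sup_x|u|\ge r^{-1/10}$ or $\sup_x|\alpha-\bar\alpha|\ge r^{-c}$, with $T_1=T$ if there is none. By (4) and Hoeffding's inequality, $u(x,0)\prec r^{-1/2}$. It suffices to improve both bounds on $[0,T_1]$.

All $x$-derivatives of $h$ are bounded. Differentiating the equation for $\alpha$ in $x$ gives linear equations with damping $A+a\ge A/2$. Hence all $x$-derivatives of $\alpha$ and $u$ are bounded by deterministic constants up to $T_1$. We set $u=0$ after $T_1$. Then $u$ belongs to the deterministic class $\mathcal U$ of fields, measurable in $t$, that obey these derivative bounds and $|u|\le r^{-1/10}$.

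We use the two norms

$$\|F\|_\infty=\sup|F|,\qquad\|F\|_2=\sup_x\|F(x,\cdot)\|_{L^2(dt)},$$

and $\|\cdot\|$ denotes either one. If all $x$-derivatives of $F$ are $O(r)$, the Landau–Kolmogorov inequality gives

$$\|\partial_x^iF\|\prec\|F\|+r^{-10}.\tag{7}$$

In Lemmas 1 and 3–6, $u$ is a prescribed field, and $\mathbb E$ averages over $(\omega,\psi^0)$ with $u$ held fixed.

We begin with the mean response at one location. The variable $z=e^{i\Psi}$ obeys

$$\dot z=i(\omega-b)z+\tfrac12\big[(A+u)-(A+\bar u)z^2\big].\tag{8}$$

The flow $\mathcal M_{t',t}$ of this equation consists of Möbius maps [16,17]. For $u=0$ it has the fixed point

$$z_0=(s+i\omega)/A,\qquad s=\sqrt{A^2-\omega^2}.$$

We take the branch analytic in the upper half plane with $s\sim-i\omega$. There $|z_0|<1$ and $\operatorname{Re}s\ge\operatorname{Im}\omega$. For real $|\omega|>A$, $s=-i\rho$. Define

$$\chi_1(\lambda)=\int\frac{g\,(1-z_0^2)}{2(\lambda+s)}d\omega,\qquad\chi_2(\lambda)=\int\frac{g\,(1+z_0^2)}{2(\lambda+s)}d\omega.$$

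We use the same symbols for the convolutions in time that have these Laplace transforms. Their kernels are real because $g$ is even.

**Lemma 1.** *Let $\Psi(0)=\psi^0$, $Z=\mathbb Ee^{i\Psi}$ and $Y(t)=\Psi(t)-\psi^0-\rho t$. Then*

$$Z=R+\mathcal Lu+O\Big(\int_0^t\frac{|u(t')|^2\,dt'}{(1+t-t')^2}\Big),\qquad\mathcal Lu+iR\beta=\chi_1a+i\chi_2(b+A\beta),\tag{9}$$

*where $\beta=\int_0^tb$. The kernels of $\mathcal L,\chi_1,\chi_2$ decay faster than any power. Moreover,*

$$\beta+\mathbb EY=\mu\beta+O(\|u\|_\infty+\|u\|_2^2).\tag{10}$$

*Proof.* Given $\omega$, the law of $e^{i\psi^0}$ is the Poisson measure centered at $z_0$. Hence $Z=\int g\,z\,d\omega$, where $z$ solves (8) from $z_0$. This solution is bounded and analytic in the upper half plane.

Let $\gamma=\operatorname{Im}\omega\in(0,1]$. From

$$\frac{d}{dt}(1-|z|^2)\ge2\gamma-(2\gamma+|A+u|)(1-|z|^2)$$

we get $1-|z|^2\gtrsim\gamma$. The term $-\gamma z$ contracts the hyperbolic metric at rate at least $\gamma$, and the other terms generate isometries. So the hyperbolic distance $d$ from $z$ to $z_0$ satisfies $\dot d\le-\gamma d+C|u|/\gamma$. Therefore $w=z-z_0$ obeys $|w|\lesssim\gamma^{-1}e^{-\gamma t}*|u|$. Also,

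$$\dot w=-sw+\tfrac12(1-z_0^2)a+i\big[\tfrac12(1+z_0^2)-z_0\big]b+O(|w|^2+|u|^2).$$

Thus $w$ differs from its linear approximation by $O(\gamma^{-4}e^{-\gamma t/2}*|u|^2)$.

Next apply the Cauchy–Green formula to a cut-off Taylor extension of $g$ of order $m$. For any bounded analytic $f$ that is continuous up to the real axis, it writes $\int gf\,d\omega$ as an area integral of $f$ over $0<\gamma<1$. The weight is $O(\gamma^m(1+|\omega|)^{-2})$. Taking $m$ large proves the remainder bound and the decay of the kernels. The second identity in (9) follows from $(1+z_0^2)/2=sz_0/A$ and $\int gz_0=R$.

The same two formulas give

$$\chi_2(0)=\frac1K,\qquad\chi_2'(0)=-\frac1A\int\frac{gz_0}{s}\,d\omega=-\frac\mu{A^2}.\tag{11}$$

The time derivative of $\beta+\mathbb EY$ is $\operatorname{Im}[(A+u)\bar Z]$. Its linear part, $Rb-A\operatorname{Im}\mathcal Lu$, has symbol $\mu$ at $\lambda=0$ by (9) and (11). Its kernel has a finite first moment. Integration in time gives (10). ∎

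Next we examine the linear stability of the network. Put $J_*(x)=J(x)e^{-ik_*x}$ and $p=b+A\beta$. The scalar case of the following spectral analysis is due to Mirollo and Strogatz [3].

**Lemma 2.** *Suppose that $\beta_t=b$, $\beta(\cdot,0)=0$, and*

$$a+ip=J_**(\chi_1a+i\chi_2p)+F\tag{12}$$

*on $[0,T_1]$. Then on this interval*

$$\|u\|+\|\beta_{xx}\|\lesssim\log T\,(\|F\|+\|F_{xx}\|).$$

*Proof.* We first establish sign properties of $\chi_i$. Write $g$ as a positive mixture of indicators of intervals $[-L,L]$, and let $\chi_i^L$ be the corresponding responses.

For $L\le A$, $\chi_i^L$ is a positive mixture of the functions $1/(\lambda+s)$ with $s\ge0$. The weights are $\omega^2/A^2$ for $i=1$ and $s^2/A^2$ for $i=2$.

For $L>A$, closing the contour in the upper half plane shows that $\chi_i^\infty=\pi/2$. Subtracting the tails and substituting $\nu=|\rho|$ gives

$$\chi_i^L=\int_0^\infty\Big(\frac12-w_i(\nu)\mathbf 1_{\nu>\rho(L)}\Big)\frac{2\lambda\,d\nu}{\lambda^2+\nu^2},\qquad w_1=\frac{1-y^2}2,\quad w_2=\frac{(1-y^2)^2}{2(1+y^2)},$$

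where $y=|z_0|$ decreases from $1$ to $0$. The bracket is nonincreasing and tends to zero. So $\chi_i^L$ is a positive mixture of the functions $\arctan(\nu/\lambda)$.

All these functions are positive and decreasing for $\lambda>0$, and they have negative imaginary part in the open first quadrant. Since $K>2/\pi g(0)$, equation (2) shows that $g$ is not constant on $[0,A]$. The intervals with $L<A$ therefore have positive weight, and

$$\operatorname{Im}\chi_i(\lambda)\le-\frac{\operatorname{Im}\lambda}{C(1+|\lambda|)^2}$$

in the closed first quadrant. For the same reason $\chi_i$ is strictly decreasing on $[0,\infty)$. Using $\partial_\omega z_0=iz_0/s$ and integrating by parts, we also get

$$\chi_1(0)=\frac1K+\frac1A\int\omega g'\operatorname{Re}z_0\,d\omega<\frac1K.$$

On real and imaginary parts, convolution with $J_*$ has a Hermitian matrix symbol $\mathbf J(k)$ with eigenvalues $\hat J(k_*\pm k)\le K$. Its diagonal entries are $\frac12[\hat J(k_*+k)+\hat J(k_*-k)]$, and its off-diagonal entries are $O(k^3)$. Put $\chi=\operatorname{diag}(\chi_1,\chi_2)$ and $\mathbf S=1-\mathbf J\chi$.

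Suppose $\mathbf S\mathbf v=0$ with $\mathbf v\neq0$ and $\operatorname{Re}\lambda\ge0$. Let $\mathbf y=\chi\mathbf v$. Then $\sum_i\bar\chi_i|\mathbf v_i|^2=\mathbf y^*\mathbf J\mathbf y$ is real, so $\lambda$ is real. Hence $\sum_i|\mathbf y_i|^2/\chi_i\le K|\mathbf y|^2$. This forces $\lambda=0$, $\mathbf y_1=0$ and $\mathbf J_{22}=K$, and so $k=0$.

Thus $\mathbf S$ is invertible except at the origin, and it tends to the identity at infinity. At the origin $\mathbf S_{11}>0$, and by (11)

$$\mathbf S_{22}=\frac K{A^2}(\mu\lambda+Dk^2)+O\big((|\lambda|+k^2)^2\big).$$

So $|\det\mathbf S|\asymp|\lambda|+k^2$ near the origin.

The multipliers that produce $a$, $b$ and $\beta_{xx}$ from $F$, $F$ and $(1-\partial_x^2)F$, respectively, are:

- the first row of $\mathbf S^{-1}$;
- the second row times $\lambda/(\lambda+A)$;
- the second row times $-k^2/[(1+k^2)(\lambda+A)]$.

Near the origin their derivatives $\partial_k^i\partial_\lambda^j$ are $O((|k|+|\lambda|^{1/2})^{-i-2j})$. On the line $\operatorname{Re}\lambda=1/T$, decompose this region into $O(\log T)$ dyadic parabolic shells. By scaling, each shell has a kernel of bounded $L^1$ norm.

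Away from the origin, each multiplier is its value at $\mathbf J=0$, which is the transform of a finite measure, plus a term containing $\mathbf J\chi$. That term and its derivatives $\partial_k,\partial_\lambda,\partial_k\partial_\lambda$ are square integrable, so its kernel is in $L^1$.

The kernels are causal, because the multipliers are bounded and analytic for $\operatorname{Re}\lambda\ge1/T$. Periodizing in $x$ and applying Young's inequality completes the proof. ∎

We turn to the finite sample. Let $X$ be an arc of length $8$, and let $w$ be a fixed weight supported in $X$ with $|w|\le1$. For functions $f(x,\omega,\psi^0)$ put

$$\langle f\rangle=\frac1r\sum_j\mathbb Ef(x_j,\cdot),\qquad[f]=\frac1r\sum_jf(x_j,\omega_j,\psi_j^0)-\langle f\rangle.$$

Frequencies above $r^\varepsilon$ can be discarded, since $g$ decreases rapidly. Sums over frequency bands of unit width therefore cost only a factor $\prec1$.

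An *orbit* is a solution of (6) that starts either from $\psi^0$ at time $0$, or from $0$ at a given time. Its sensitivity is

$$\mathcal S=\sup_{t'\le t\le T}\frac{\partial\Psi(t)}{\partial\Psi(t')}.$$

For every fixed $u\in\mathcal U$ and $x$,

$$\mathbb P(\mathcal S>r^{10})\le r^{-2}.\tag{13}$$

To see this, first fix the starting phase. Then $\partial_\omega\Psi(t)=\int\partial\Psi(t)/\partial\Psi(t')\,dt'$. The logarithm of the integrand is Lipschitz in both times, so $\mathcal S\lesssim1+\sum_{t\in\mathbb N,\,t\le T+1}\partial_\omega\Psi(t)$. The integral of $\partial_\omega\Psi(t)$ over a unit frequency interval is $O(1+t)$. Hence $\mathbb E\mathcal S\lesssim T^2$.

The starting phase $\arcsin(\omega/A)$ only adds a positive term to $\partial_\omega\Psi$, so the same bound holds for it. For $|\omega|>A$, the density of $\psi^0$ is at most $(|\omega|+A)/|\rho|$, which lies in $L^{3/2}(g)$. Markov's and Hölder's inequalities now give (13).

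Orbits with $\mathcal S\le r^{10}$ are stable under very small perturbations. Divide time into at most $2T$ blocks whose flow maps have second derivative at most $r$. Perturb these maps and the starting point by $r^{-30}$. The deviations obey

$$d_{i+1}=(\text{block derivative})\,d_i+O(r^{-30}+r|d_i|^2),$$

and induction gives $|d_i|\lesssim r^{-19}$.

A *family* is specified by time blocks $I$ as above, with left ends $t_I$, a frequency band $B$, and starting rules for at most three orbits. Its members are functions

$$f=w(x)\mathbf 1_B(\omega)\sum_\Psi\sum_IG_{I,\Psi}(x,\omega,\Psi(t_I)),$$

where the orbits are driven by a common $u\in\mathcal U$. Each $G$ is periodic in its last argument, and $G$ and that derivative are bounded by $r$.

The family has *entropy* $H\ge1$ if, for every $\varepsilon$ and large $r$, its members can be split into $\exp(r^\varepsilon H)$ classes. Within a class, the block maps and the functions $G$ must differ uniformly by at most $r^{-30}$.

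**Lemma 3.** *Simultaneously for all members of a family with entropy $H$,*

$$[f]\prec\big(H\langle|f|^2\rangle/r\big)^{1/2}+H\sup|f|/r+r^{-5}.$$

*The supremum is over the support of the law of $(\omega,\psi^0)$.*

*Proof.* Split the classes further according to the dyadic sizes of $\langle|f|^2\rangle$ and $\sup|f|$, merging sizes below $r^{-20}$. Choose one member $f^\sharp$ from each class. Bernstein's inequality and a union bound prove the estimate for all the $f^\sharp$.

In the same way, by (13), the number of sample points at which an orbit of $f^\sharp$ has $\mathcal S>r^{10}$ is $\prec H$. At all other points, $|f-f^\sharp|\le r^{-10}$ for every $f$ in the class. The exceptional points contribute $\prec H\sup|f|/r$, both to the sample sum and to the mean. ∎

To bound entropies we use the theorem of Kolmogorov and Tikhomirov [18]. It states that the unit ball of $C^m$ on a three-dimensional cube has a uniform $\varepsilon$-net of logarithmic size $O(\varepsilon^{-3/m})$.

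Take blocks of length at most one and a band of unit width. Then the block maps have bounded derivatives of every order in $(x,\omega,\Psi(t_I))$. The same holds for the functions $G$ used below, up to a fixed additive function of $\omega$. Since $m$ is arbitrary, *the entropy is then the number of blocks*.

The next estimate gives a variance that does not grow with the length of the time interval. It is related to the energy estimate of Ref. [4].

**Lemma 4.** *Let $Q\subset[0,T]$ be an interval and $\|\kappa\|_{L^2(Q)}\le1$. For two orbits defined on $Q$ and driven by the same $u\in\mathcal U$,*

$$\mathbb E\Big|\int_Q\kappa\,(e^{i\Psi}-e^{i\Psi'})\,dt\Big|^2\lesssim\log r.$$

*Proof.* Let $t_0$ be the left end of $Q$, and put $\Phi(z)=\int_Q\kappa(t)\mathcal M_{t_0,t}(z)\,dt$. The Dirichlet product

$$(f_1,f_2)=\frac1\pi\int_{|z|<1}f_1'\,\overline{f_2'}$$

is Möbius invariant. For real $\omega$ and $t>t'$ it follows that

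$$(\mathcal M_{t_0,t},\mathcal M_{t_0,t'})=(\mathcal M_{t',t},\mathrm{id})=\mathcal M_{t',t}'(0).$$

The right side extends analytically to $\operatorname{Im}\omega>0$, where it is bounded by one. At $\omega=i\gamma$ with $\gamma=A+2$, the linearization of (8) bounds it by $e^{-(t-t')}$. Poisson's formula and Young's inequality give

$$\int\frac{(\Phi,\Phi)}{\gamma^2+\omega^2}\,d\omega\lesssim1,\qquad\text{and hence}\qquad\mathbb E(\Phi,\Phi)\lesssim1.$$

For $|z|=1$, the Cauchy–Schwarz inequality on Taylor coefficients yields

$$|\Phi((1-r^{-30})z)-\Phi(0)|^2\lesssim(\Phi,\Phi)\log r.$$

Take $z=e^{i\Psi(t_0)}$. If $\mathcal S\le r^{10}$, the stability estimate above, applied to the Möbius maps of unit blocks, gives $|\Phi(z)-\Phi((1-r^{-30})z)|\le1$. The remaining event contributes $O(Tr^{-2})$ by (13). Do the same for $\Psi'$ and subtract, so that $\Phi(0)$ cancels. ∎

We can now bound the fluctuations of the local order parameter. From here on, $\Psi$ is the orbit that starts from $\psi^0$.

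**Lemma 5.** *If $c$ is small enough, then simultaneously for all $u\in\mathcal U$,*

$$\sup_{t\le T}\big|[we^{i\Psi(t)}]\big|\prec\sqrt{T/r},\qquad\big\|[we^{i\Psi}]\big\|_{L^2(0,T)}\prec r^{-8c}.$$

*Proof.* The first bound is Lemma 3 with $H=T$, applied on a grid of times of mesh $1/r$.

For the second bound, let $\tau$ be the largest power of two not exceeding $\sqrt r$. Let $\Psi^\sigma$ be the solution of (6) that is restarted from $0$ at every multiple of $\sigma$. Write

$$e^{i\Psi}=e^{i\Psi^1}+\sum_{\sigma=1,2,4,\dots,\tau/2}\big(e^{i\Psi^{2\sigma}}-e^{i\Psi^\sigma}\big)+\big(e^{i\Psi}-e^{i\Psi^\tau}\big).$$

We compute $L^2$ norms on dyadic intervals $Q$ by testing against all $\kappa$ of unit norm. The block functions are $G_I=\pm\int_{I\cap Q}\kappa\,e^{i\Psi}dt$, for the orbit concerned.

*Short memories.* On an interval $Q$ of length $\sigma$, the term with index $\sigma$ has entropy $2\sigma$ and $\sup|f|\le2\sqrt\sigma$. Lemma 4 gives $\langle|f|^2\rangle\prec1$. By Lemma 3, its fluctuation has norm $\prec\sqrt{\sigma/r}$ in $L^2(Q)$, and therefore norm $\prec\sqrt{T/r}$ in $L^2(0,T)$. The term $e^{i\Psi^1}$ is bounded by one and has entropy one on unit intervals, so it obeys the same estimate.

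For the last term, take $|Q|=\tau$ and put $\eta=r^{-40c}$. We treat two frequency zones separately.

*The zone $|\omega|\le A+\eta$.* We claim that $\sup|f|\lesssim\eta^{1/4}\sqrt\tau$.

If $|\omega|\le A-\eta$, both orbits remain in the interval where $|\psi|<\pi/2$ and $A|\sin\psi|\le A-\eta/2$. There (6) contracts at a rate $\gtrsim\sqrt\eta$. So the squared difference of the orbits has time integral $O(\eta^{-1/2})$.

If $|\omega-A|\le\eta$, then $\dot\Psi=A(1-\sin\Psi)+O(\eta)$, and a full turn takes a time $\gtrsim\eta^{-1/2}$. Hence

$$\int_Q|e^{i\Psi}-i|^2dt=2\int_Q(1-\sin\Psi)\,dt\lesssim\sqrt\eta\,\tau,$$

and likewise for $\Psi^\tau$. Negative $\omega$ is symmetric, so the claim follows.

Lemmas 3 and 4 with $H=T$ now bound the $L^2(Q)$ norm for this zone by

$$\prec\sqrt{T/r}+\eta^{1/4}\sqrt\tau\,T/r.$$

*The zone $|\omega|>A+\eta$.* Here we use blocks of length $\ell$ and bands of width $1/\ell$, where $\ell$ is the power of two in $[r^{1/100},2r^{1/100})$. Below, $C\ge1$ denotes absolute exponents. We choose $c$ so small that each factor $\eta^{-C}$ without a derivative index is at most $r^{1/400}$.

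Define $\vartheta$ by

$$e^{i\Psi}=\frac{e^{i\vartheta}+z_0}{1+\bar z_0e^{i\vartheta}}.$$

Then (6) becomes $\dot\vartheta=\rho+\operatorname{Re}(uP(\omega,\vartheta))$. Since $1-|z_0|\gtrsim\sqrt\eta$, the derivatives of order $i$ of $P$, of $\rho'$ and of the change of variables are $O(\eta^{-C(i+1)})$. By (7), all $x$-derivatives of $u$ are $O(r^{-1/20})$.

On a block, use the variables $x$, $\ell\omega$ and $\vartheta-\rho(t-t_I)$, each magnified by a fixed power of $1/\eta$. In these variables all derivatives of the vector field are $O(r^{-1/20}\eta^{-C})=O(1/\ell)$. So the flow over a block has bounded derivatives of every order. Applying the entropy theorem on each of $O(\eta^{-C})$ cubes shows that each band has entropy

$$H=\eta^{-C}T/\ell.$$

There are $\prec\ell$ bands $B$, and the sum of their variances is $\prec1$ by Lemma 4. The first terms in Lemma 3 therefore add up to $\prec\eta^{-C}\sqrt{T/r}$.

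For the second terms, expand

$$e^{i\Psi}=z_0+\sum_{m\ge1}c_me^{im\vartheta},\qquad|c_m|\le|z_0|^{m-1}.$$

On a block, $e^{i\Psi}$ differs from its free motion by $O(\eta^{-C}\ell r^{-1/10})=O(\ell^{-1/2})$. With $\hat\kappa_I(\nu)=\int_I\kappa e^{i\nu t}dt$, it follows that

$$\Big|\int_I\kappa\,(e^{i\Psi}-z_0)\,dt\Big|\lesssim\sum_m|c_m||\hat\kappa_I(m\rho)|+\|\kappa\|_{L^2(I)}.$$

The same bound holds for $\Psi^\tau$.

The Plancherel–Pólya inequality states that $\sum|\hat\kappa_I(\nu_i)|^2\lesssim\ell\|\kappa\|_{L^2(I)}^2$ for points $\nu_i$ separated by $1/\ell$. Since $\rho'\ge1$, we can apply it to every second band. This gives

$$\sum_B\sup_B|\hat\kappa_I(m\rho)|\prec\ell\,\|\kappa\|_{L^2(I)}.$$

Summing over $m$ and over the $\tau/\ell$ blocks in $Q$, we get $\sum_B\sup_B|f|\prec\eta^{-1/2}\sqrt{\tau\ell}$. The second terms in Lemma 3 thus add up to $\prec\eta^{-C}\ell^{-1/2}\sqrt\tau\,T/r$.

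Finally, sum the squares over the $T/\tau$ intervals $Q$. The last term has $L^2(0,T)$ norm

$$\prec\frac{\eta^{-C}T}{\sqrt{\tau r}}+\big(\eta^{1/4}+\eta^{-C}\ell^{-1/2}\big)\frac{T^{3/2}}r\ \lesssim\ r^{-8c}.\qquad∎$$

The accumulated torque requires a separate estimate.

**Lemma 6.** *Simultaneously for all $u\in\mathcal U$ and $t\le T$,*

$$[wY(t)]\prec r^{-2c}+r^{4c}\|u\|_2.$$

*Proof.* Since $Y$ is uniformly Lipschitz in $t$, we may fix $t$ on a grid. For an interval $Q$, let $\Delta_Q$ be the increment over $Q$ of the orbit that starts from $0$ at its left end, minus $\rho|Q|$. The increments of any two solutions of (6) differ by at most $2\pi$. Hence $Y(t)-\Delta_{[0,t]}$ is bounded, and it contributes $\prec\sqrt{T/r}$ by Lemma 3.

Bisect $[0,t]$ repeatedly until the intervals have length at most $\tau_1=r^{1/3+6c}$. When $Q$ is split into $Q'$ and $Q''$, the defect $\Delta_Q-\Delta_{Q'}-\Delta_{Q''}$ is bounded and has entropy $O(|Q|)$. All the defects together therefore contribute

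$$\prec T/\sqrt{\tau_1r}\lesssim r^{-2c}.$$

It remains to treat the $O(T/\tau_1)$ final intervals. Comparison with the constant frequencies $\omega\pm3r^{-1/10}$ gives $|\Delta_Q|\lesssim1+\tau_1r^{-1/20}$. We also have

$$|\Delta_Q|\lesssim1+(1+|s|^{-1})\int_Q|u|\,dt.$$

For $|\omega|>A$, this follows from the equation for $\vartheta$, since $d\vartheta/d\Psi\le(|\omega|+A)/|\rho|$. For $|\omega|<A$, each full turn must cross an arc of length $\gtrsim|s|$ against the unperturbed velocity.

The integral of $g|s|^{-2}$ diverges only logarithmically, and we can use the first bound where $|s|\le1/T$. Consequently

$$\langle|w\Delta_Q|^2\rangle\prec1+\tau_1U_Q,\qquad U_Q=\frac1r\sum_{x_j\in X}\int_Q|u(x_j,t')|^2dt'.$$

Here $\sum_QU_Q\lesssim\|u\|_2^2$. By Lemma 3 and the Cauchy–Schwarz inequality, the final intervals contribute

$$\prec\frac T{\sqrt{\tau_1r}}+\sqrt{\frac{T\tau_1}r}\,\|u\|_2+\frac Tr\big(1+\tau_1r^{-1/20}\big),$$

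which is within the stated bound. ∎

We now combine these estimates for the actual network.

*Proof of Theorem 1.* We first record bounds on $\bar\alpha$. Its random part is $r^{-1}\sum_j\Gamma(x-x_j)\xi_j$, where

$$\Gamma(x)=\frac1M\sum_{k\in2\pi\mathbb Z/M}\hat\zeta(k)\,\frac{1-e^{-Dk^2t/\mu}}{Dk^2}\,e^{ikx}.$$

Let $\Gamma_0$ be $\Gamma$ minus its mean. Its Fourier series gives

$$|\Gamma_0|\lesssim T^{1/2},\quad\int\Gamma_0^2\lesssim T^{3/2},\quad\int\Gamma'^2\lesssim T^{1/2},\quad\int(\Gamma''^2+\Gamma'''^2)\lesssim1.\tag{14}$$

The $\xi_j$ are independent, symmetric and bounded by $A$. Hoeffding's inequality, (4) and the maximum principle therefore give

$$\bar\alpha_x-k_*\prec r^{-1/4},\qquad\bar\alpha_{xx}\prec r^{-1/2}.\tag{15}$$

Cover the circle by arcs $X$ centered at integers, and assign to $x$ the arc with the nearest center. With $w_m(y)=\mathbf 1_X(y)e^{i\pi my/4}$, put

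$$e(x,t)=\sum_{m\in\mathbb Z}(1+|m|)^{-2}\big|[w_me^{i\Psi(t)}]\big|.$$

The modes $|m|>r^2$ are negligible, so Lemma 5 gives $\|e\|_\infty\prec\sqrt{T/r}$ and $\|e\|_2\prec r^{-8c}$. By Fourier expansion, $e$ bounds the sampling error for every weight that is supported within distance $2$ of $x$ and has bounded second derivative. This includes weights that depend on the solution. All norms below are taken on $[0,T_1]$.

*Step 1: the field $u$.* By definition,

$$A+u(x,t)=\frac1r\sum_jJ(x-x_j)\,e^{i(\alpha(x_j,t)-\alpha(x,t))}e^{i\psi_j}.$$

Replace $e^{i\psi_j}$ by $Z(x_j,t)$, at a cost $O(e)$. Insert (9), and replace the smooth sums by integrals, at a cost $O(1/r)$.

Write $\alpha(y)-\alpha(x)=k_*(y-x)+\Delta$, where $\Delta=\int_x^yq$. By (4),

$$\Delta=\beta(y)-\beta(x)+(\alpha_0'(x)-k_*)(y-x)+O(r^{-1/2}).$$

Expand $e^{i\Delta}$ to first order. Since $\int J_*=K$ and $\int xJ_*=0$, we obtain (12), with

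$$\|F\|\lesssim\|e\|+\|r^{-1/2}\|+\|q^2\|+\|u\|_\infty\|u\|.$$

Here $r^{-1/2}$ denotes the constant function. By (12) itself, all $x$-derivatives of $F$ are $O(T)$, so (7) applies to $F$.

To bound $q^2$, let $V=\alpha-\bar\alpha$, so that $|V|\le r^{-c}$. For every $d>0$,

$$|V_x(x)|\le\frac{2r^{-c}}d+\int_x^{x+d}|V_{xx}|.$$

Let $\bar m$ be the sum of the averages $d^{-1}\int_x^{x+d}|V_{xx}|$ over dyadic $d\in[1/r,r]$. Optimizing $d$ gives $V_x^2\lesssim r^{-c}\bar m+r^{-2}$. Also $\|\bar m\|\lesssim\|V_{xx}\|\log r$. With (15), we find

$$\|q^2\|\prec r^{-c}\|\beta_{xx}\|+\|r^{-1/2}\|.$$

Apply Lemma 2 and absorb the terms that carry a factor $r^{-c}$ or $r^{-1/10}$. This yields

$$\|u\|_\infty+\|\beta_{xx}\|_\infty\prec r^{-1/7},\qquad\|u\|_2+\|\beta_{xx}\|_2+\|q^2\|_2\prec r^{-8c}.\tag{16}$$

*Step 2: the phase $\alpha$.* Consider

$$\Theta(x,t)=\frac1r\sum_j\zeta(x-x_j)\big(\phi_j(t)-\phi_j(0)-\omega_jt\big).$$

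The antisymmetry of the interaction in (1) gives the exact conservation law $\Theta_t=\Pi_x$, where

$$\Pi=\frac1{2r^2}\sum_{j,l}J(x_j-x_l)\sin(\phi_l-\phi_j)\int_{x_j}^{x_l}\zeta(x-y)\,dy.$$

In each of the two sums in turn, replace $e^{i\phi_j}$ by $Re^{i\alpha(x_j)}$. Then pass to integrals and linearize $\alpha$ about $x$. The main term is

$$\frac{R^2}2\int J(y)\,y\sin(\alpha_xy)\,dy=-\frac{R^2}2\hat J'(k_*+q)=Dq+O(q^2).$$

The errors are bounded by $e+1/r$ and local averages of $|Z-R|$ and $|\alpha_{xx}|$. By (9) and (16),

$$\Pi=Dq+E,\qquad\|E\|_2\prec r^{-8c},\qquad|E|\lesssim1.$$

On the other hand,

$$\phi_j(t)-\phi_j(0)-\omega_jt=\beta(x_j,t)+Y_j(t)-\xi_jt,$$

where $Y_j$ is $Y$ evaluated for oscillator $j$. Lemma 6, on a fine grid of $x$, together with (10) and (16), gives

$$\Theta=\mu\beta-t\xi+W,\qquad\|W\|_\infty\prec r^{-2c}.$$

Moreover $W(\cdot,0)=0$ and $|W_{xx}|\lesssim T$. Therefore $\tilde V=\alpha-\bar\alpha+W/\mu$ vanishes initially and solves

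$$\mu\tilde V_t=D\tilde V_{xx}-\frac D\mu W_{xx}+E_x.$$

Use Duhamel's formula with the heat kernel $\mathcal G$ on the line. Time lags below $r^{-2}$ contribute $O(1/r)$. For larger lags, use

$$\int_{r^{-2}}^T\|\mathcal G_{xx}(\cdot,t)\|_{L^1}\,dt\lesssim\log r,\qquad\int\|\mathcal G_x(y,\cdot)\|_{L^2(r^{-2},T)}\,dy\lesssim\log r.$$

We obtain $\|\alpha-\bar\alpha\|_\infty\prec r^{-2c}$.

This bound and (16) improve both conditions that define $T_1$. Hence $T_1=T$ with the stated probability. The remaining assertions follow from $\alpha_t=b$ and (6). ∎

It remains to read off the global order from (5).

*Proof of Theorem 2.* Put $k_0=2\pi n/M$ and $\bar\beta=\bar\alpha-k_0x$. The mean of $he^{-ik_0x}$ over the circle has modulus $|\hat J(k_0)|R_n$, and $\hat J(k_0)\to K$. By Theorem 1,

$$R_n(t)=R\,\Big|\frac1M\int_0^Me^{i\bar\beta}dx\Big|+o(1)$$

in probability. For $m\neq0$ and $k=2\pi m/M$, the Fourier coefficient of $\bar\beta$ is

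$$\frac{\Lambda\,\hat\zeta(k)\,(1-e^{-Dk^2t/\mu})}{D(2\pi m)^2}\cdot\frac1{\sqrt N}\sum_j\xi_je^{-2\pi imj/N}.$$

Its mean square is $O(\Lambda^2m^{-4})$, which proves (i).

In case (ii), the central limit theorem applies to any finite set of these coefficients, and the remaining ones are uniformly small in $L^2$. So $\bar\beta$ minus its mean, rescaled to the unit circle, converges in law in $L^2$ to the stated Gaussian series. This proves (ii).

For (iii), write $\bar\beta(x)-\bar\beta(y)=\sum_jc_j\xi_j$. By (14), $\max|c_j|\lesssim\sqrt T/r\to0$. Since the $\xi_j$ are symmetric with variance $v$,

$$\big|\mathbb Ee^{i(\bar\beta(x)-\bar\beta(y))}\big|\le\exp\Big(-\frac v4\sum_jc_j^2\Big).$$

Again by (14),

$$\sum_jc_j^2=\frac1r\int|\Gamma(x-x')-\Gamma(y-x')|^2dx'+o(1).$$

Let $d=\min(M,\sqrt t)$, and suppose that the distance from $x$ to $y$ is at least $\varepsilon M$. In Parseval's formula keep only the modes $1\le m\le\lceil M/d\rceil$. For these modes the multiplier in $\Gamma$ is $\gtrsim d^2$, and the average of $1-\cos(2\pi m(x-y)/M)$ is at least a constant $c_\varepsilon>0$. Therefore

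$$\sum_jc_j^2\gtrsim c_\varepsilon\frac{d^3}r-o(1)=c_\varepsilon\min\Big(\Lambda^2,\frac{t^{3/2}}r\Big)-o(1)\to\infty.$$

Integrating over $x$ and $y$ and letting $\varepsilon\to0$ proves (iii). ∎

In summary, we have derived the phase equation (5) from a finite noiseless oscillator network with intermediate-range interaction, starting from local equilibrium. Its coefficients are determined by Kuramoto's self-consistent solution, at every coupling above threshold. Up to time $r^{2/3+c}$ the local order and the resultant frequencies are those of the infinite-range theory. At that time the global order survives for $r\gg N^{3/4}$ and is lost for $r\ll N^{3/4}$.

The theorems do not cover later times, fixed range, or initial states far from local equilibrium. They also exclude kernels with $\hat J''(k_*)=0$. We expect a nonlinear fourth-order phase equation in that case, which would be a natural place to look for intermediate-range versions of the pendulum solution.
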